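# Source Distinguishability under Sliding-Window Attack: the Local Security Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** The security margin of two memoryless sources is the distortion an attacker needs to make them indistinguishable. It is known in two extreme cases: a bound on the average distortion, where it equals the Earth Mover Distance (EMD), and a bound on every single sample. We study the margin $\mathcal{SM}_w$ obtained when the bound applies to the average over every window of $w$ consecutive samples. As $w$ grows, $\mathcal{SM}_w$ does not in general approach the EMD. Its limit is given by Kantorovich's dual formula with expectations replaced by exponential means, and it can exceed the EMD by any factor. Under a non-degeneracy condition, satisfied by almost all binary pairs, the distance from the limit has exact order $w^{-2/3}$. If the window grows with the sequence length $n$, the new margin applies for $w\ll\log n$ and the EMD for $w\gg\log n$.

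## I. Introduction

In adversarial source identification, a defender must decide whether a sequence was emitted by a legitimate source $X$. An attacker holds a sequence emitted by another source $Y$ and edits it, within a distortion budget, so that it is accepted. Barni and Tondi [1] modelled this as a game and solved it for memoryless sources and a defender who relies on first order statistics.

In [2], the same authors introduced the *security margin*, the budget at which reliable detection stops being possible. If the distortion is averaged over the whole sequence, the margin is the optimal transport cost $\mathrm{EMD}(P_Y,P_X)$. Since a global average says little about perceptual quality, [2] also treats the $L_\infty$ constraint, for which the margin is the longest shipment made by the north-west corner rule. Later work covers corrupted training data [3] and attackers who act under both hypotheses [4].

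### A. Contribution

The global constraint lets the attacker destroy a whole passage of the signal. The $L_\infty$ constraint does not distinguish one modified sample from a million. Between them lies a natural requirement: the average distortion must be small in *every window of $w$ samples*. For $w=1$ and $w=n$ we recover the two cases of [2], so one may expect the margin $\mathcal{SM}_w$ to tend to the EMD as $w$ grows.

This is false. Atypical windows keep occurring, and the attacker must reproduce their frequencies without ever overspending on one of them. Our results are the following.

1. We show that the game has a sharp threshold $\mathcal{SM}_w$ for every $w$ (Theorem 1, Section III).
2. We give a single-letter formula for $\lim_w\mathcal{SM}_w$ (Theorem 2, Section IV). When the distortion is a metric, it reads
$$\mathcal{SM}_{loc}=\sup_{f\text{ non-constant}}\frac{\left|\log Ee^{f(X)}-\log Ee^{f(Y)}\right|}{\mathrm{Lip}(f)}.\tag{1}$$
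First order statistics do not in general attain this margin, although both sources are memoryless.
3. We prove that $\mathcal{SM}_w-\mathcal{SM}_{loc}=\Theta(w^{-2/3})$ for non-degenerate pairs of sources (Theorem 3, Section V).
4. We locate the transition from $\mathcal{SM}_{loc}$ to the EMD at windows of order $\log n$ (Theorem 4, Section VI).
5. We reduce the computation of $\mathcal{SM}_{loc}$ to a one-parameter family of linear programs and solve the binary case (Section VII).

The closest earlier work is by Yu [5], following Yu and Tan [6]. For a single long block, it determines the exponent of the least probability, over all couplings, that the average cost exceeds a given level. Dual forms of related exponents appear in [7]. The level at which Yu's exponent becomes infinite is the single-block counterpart of our limit, so a primal description of that number is implicit in [5]. Here we need couplings that never fail, on all overlapping windows at once. The proof of the $w^{-2/3}$ lower bound rests on this overlap, and to our knowledge no such law was known.

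Several ideas come from elsewhere. Exponential means govern stochastic dominance between long sums [8], [9]. Our induction on coordinates is of the kind used by Talagrand [10] and Maurey [11], and it tracks the leaky bucket of network calculus [12]. The exponents in Section V were suggested by the Brunet–Derrida correction for travelling fronts [13], and the scale $\log n$ by the Erdős–Rényi law [14]. Window-limited adversaries have been studied in channel coding [15].

Section II fixes the notation and Section III defines the game. Sections IV–VII prove the results above, and Section VIII concludes. The proof of the main lemma is in the Appendix.

## II. Notations and definitions

The sources $X$ and $Y$ are memoryless, with strictly positive pmf's $P_X$ and $P_Y$ on finite alphabets $\mathcal X$ and $\mathcal Y$. The same symbols denote the product measures, and $p_{min}$ is the smallest probability of a letter of either source. Turning $y\in\mathcal Y$ into $z\in\mathcal X$ costs $d(y,z)\ge0$, and we put $D=1+\max d$. Logarithms are natural. A *coupling* of length $n$ is a pair $(Y^n,Z^n)$ with $Y^n\sim P_Y$ and $Z^n\sim P_X$.

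The *exponential mean* of a bounded random variable $U$ is
$$M_t(U)=\tfrac1t\log Ee^{tU}\quad(t\ne0),\qquad M_0(U)=EU.$$
It is monotone in $U$, commutes with the addition of constants, and is additive over independent summands.

### A. Three standard tools

*Strassen's theorem* [16]. A coupling concentrated on a set $R\subseteq\mathcal Y^n\times\mathcal X^n$ exists if and only if $P_X(A)+P_Y(A')\le1$ whenever $(A'\times A)\cap R=\emptyset$.

*The Efron–Stein inequality* [17]. If $X^{(i)}$ is $X^n$ with its $i$-th letter resampled, then $P_X(A)(1-P_X(A))\le\sum_i\Pr\{X^n\in A,\ X^{(i)}\notin A\}$. Let $A^+$ be the set of sequences that differ from an element of $A$ in at most one position. It follows that
$$P_X(A^+)-P_X(A)\ge\tfrac1nP_X(A)(1-P_X(A)).\tag{2}$$

*Hoeffding's bounds* [17]. If $\xi\in[0,1]$, then $Ee^{s(\xi-E\xi)}\le e^{s^2/8}$. The average of $m$ independent copies deviates from $E\xi$ by $\delta$ or more, in a given direction, with probability at most $e^{-2m\delta^2}$.

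## III. The source identification game with a sliding window

### A. Definition of the game

*Defender's strategies.* The defender chooses an acceptance region $\Lambda\subseteq\mathcal X^n$. Unlike in [2], it need not be a union of type classes.

*Attacker's strategies.* The attacker sees $y^n$ and may output any $z^n$ such that the pair is *$(w,L)$-admissible*, that is,
$$\sum_{i\in I}d(y_i,z_i)\le wL\quad\text{for every interval }I\text{ of at most }w\text{ indices}.$$

*The payoff.* The false positive probability is $P_{fp}=1-P_X(\Lambda)$. The false negative probability under the attacker's best response is
$$P_{fn}=P_Y\{y^n:\ (y^n,z^n)\text{ is admissible for some }z^n\in\Lambda\}.$$

### B. Security margin for a fixed window

**Definition 1.** $\mathcal{SM}_w$ is the least $L$ such that, for every $n$, some coupling of length $n$ is $(w,L)$-admissible with probability one.

The least value exists because a window sum takes finitely many values. For $d(y,z)=|y-z|$, $\mathcal{SM}_1$ is the $L_\infty$ margin of [2]. The definition has the following operational meaning.

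**Theorem 1.** *If $L\ge\mathcal{SM}_w$, then $P_{fp}+P_{fn}\ge1$ for every $n$ and every $\Lambda$. If $L<\mathcal{SM}_w$, the defender can make both error probabilities decay exponentially in $n$.*

*Proof.* An admissible coupling gives $P_{fn}\ge\Pr\{Z^n\in\Lambda\}=1-P_{fp}$.

If $L<\mathcal{SM}_w$, then for some length $k$ no admissible coupling exists. By Strassen's theorem there is a set $A\subseteq\mathcal X^k$ whose set $\tilde A\subseteq\mathcal Y^k$ of admissible partners satisfies $P_Y(\tilde A)<P_X(A)$. The defender cuts the sequence into blocks of length $k$. He accepts if the fraction of blocks in $A$ exceeds $(P_X(A)+P_Y(\tilde A))/2$. An attacked block can lie in $A$ only if the original block lies in $\tilde A$, so Hoeffding's bound applies to both errors. ∎

## IV. The local security margin

### A. Kantorovich duality with exponential means

Call a pair of functions $u:\mathcal X\to\mathbb R$, $v:\mathcal Y\to\mathbb R$ *feasible* if $u(z)-v(y)\le d(y,z)$ for all $y,z$. Define
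$$K(t)=\sup_{(u,v)\text{ feasible}}\big[M_t(u(X))-M_t(v(Y))\big],\qquad K^*=\sup_{t\in\mathbb R}K(t).\tag{3}$$
Kantorovich duality [18] states that $K(0)=\mathrm{EMD}(P_Y,P_X)$.

**Property 1.** *The supremum defining $K(t)$ is attained by functions with values in $[-D,D]$, and $0\le K\le\max d$. The function $K$ extends continuously to $[-\infty,+\infty]$, with $K(+\infty)=\max_z\min_yd(y,z)$. Exchanging the two sources, and transposing $d$, turns $K(t)$ into $K(-t)$.*

*Proof.* Shift a feasible pair so that $\max u=0$. Lower $v$ to $\max_z[u(z)-d(y,z)]$, then raise $u$ to $\min_y[v(y)+d(y,z)]$. The new pair is feasible, is no worse, and takes values in $[-D,D]$. Compactness gives attainment and continuity on $\mathbb R$. The bounds on $K$ follow from the pair $u=v=0$ and from $\max u\le\min v+\max d$.

As $t\to+\infty$, the objective tends uniformly to $\max u-\max v$. This is at most $\max_z\min_yd(y,z)$, with equality for $v=0$ and $u(z)=\min_yd(y,z)$.

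Finally, $(-v,-u)$ is feasible for the exchanged problem, and $M_t(-U)=-M_{-t}(U)$. This proves the last claim and also gives the limit at $-\infty$. ∎

We call the pair of sources **regular** if there are $t^*\in\mathbb R\setminus\{0\}$ and $c_0>0$ such that
$$K(t)\le K^*-c_0\min\{1,(t-t^*)^2\}\quad\text{for all }t.\tag{4}$$
In words, $K$ has a unique maximum, which is non-degenerate and lies away from $0$ and $\pm\infty$. Regularity is needed only for the speed of convergence.

### B. Couplings that never overspend

We say that $(y^N,z^N)$ is *$(\rho,B)$-limited* if
$$\sum_{i\in I}d(y_i,z_i)\le\rho|I|+B\quad\text{for every interval }I.$$
Thus $\rho$ is a sustained rate of distortion and $B$ is an allowance for bursts. The next lemma, proved in the Appendix, shows that Strassen's condition holds for this relation up to a small relative error.

**Lemma 1.** *Let $0<\varepsilon\le1$ and $\rho=K^*+\varepsilon$. There are $c,B_0>0$ such that, for all $B\ge B_0$, $N\ge1$ and $A\subseteq\mathcal X^N$,*
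$$P_Y\{y^N:(y^N,z^N)\text{ is }(\rho,B)\text{-limited for some }z^N\in A\}\ge\big(1-Ne^{-c(B-B_0)}\big)P_X(A).$$
*The same holds with the sources exchanged. For a regular pair, one can take $c$ independent of $\varepsilon$ and $B_0=O(\varepsilon^{-1/2})$.*

The error can be removed at the price of one more modified sample.

**Lemma 2.** *With the same notation, let $B_N=B_0+c^{-1}\log(4N^2)+D$. Some coupling of length $N$ is $(\rho,B_N)$-limited with probability one.*

*Proof.* Suppose that $A'\times A$ contains no $(\rho,B_N)$-limited pair. Changing one letter changes any interval sum by less than $D$, so $A'\times A^+$ contains no $(\rho,B_N-D)$-limited pair. Put $a=P_X(A)$, $a^+=P_X(A^+)$, $a'=P_Y(A')$ and $\eta=1/(4N)$. Lemma 1, used in both directions, gives
$$1-a'\ge(1-\eta)a^+,\qquad1-a^+\ge(1-\eta)a'.$$
Hence
$$a^++a'-1\le\eta\min\{a^+,a'\}\le\frac{\eta}{1-\eta}\min\{1-a',1-a^+\}.$$
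If $a+a'>1$, then $1-a'<a$, and we obtain
$$a^+-a<a^++a'-1\le\frac{\min\{a,1-a\}}{2N}\le\frac{a(1-a)}N.$$
This contradicts (2). Therefore $a+a'\le1$, and Strassen's theorem provides the coupling. ∎

### C. The limit of long windows

**Theorem 2.** *For every $w$ we have $\mathcal{SM}_w\ge K^*$. Moreover $\lim_{w\to\infty}\mathcal{SM}_w=K^*$.*

*Proof.* Take a $(w,L)$-admissible coupling of length $w$ and a feasible pair $(u,v)$. With probability one,
$$\sum_{i=1}^wu(Z_i)\le\sum_{i=1}^wv(Y_i)+wL.\tag{5}$$
Each of the two sums has independent terms. Applying $M_t$ and dividing by $w$ gives $M_t(u(X))\le M_t(v(Y))+L$. Hence $L\ge K^*$.

Conversely, concatenate independent copies of the coupling of Lemma 2 with $N=w$, and truncate to length $n$. A window meets at most two blocks, so
$$\mathcal{SM}_w\le K^*+\varepsilon+\frac2w\Big(B_0+c^{-1}\log(4w^2)+D\Big).\tag{6}$$
Let $w\to\infty$ and then $\varepsilon\to0$. ∎

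**Definition 2 (Local Security Margin).** The local security margin of $X$ and $Y$ is $\mathcal{SM}_{loc}=K^*$.

If $d$ is a metric on $\mathcal X\cup\mathcal Y$, a feasible pair can be replaced by $(g,g)$ with $g=\max_z[u(z)-d(\cdot,z)]$. Indeed $g$ is 1-Lipschitz, $g\ge u$ on $\mathcal X$ and $g\le v$ on $\mathcal Y$. Writing $f=tg$ gives (1).

Since $M_t(U)=EU+\frac t2\mathrm{Var}\,U+O(t^2)$, we have $\mathcal{SM}_{loc}>\mathrm{EMD}$ as soon as some pair that is optimal at $t=0$ satisfies $\mathrm{Var}\,u(X)\ne\mathrm{Var}\,v(Y)$. The next property shows that the first order defender of [1], [2] misses this gain.

**Property 2.** *Let $\mathcal X=\mathcal Y$, $d(x,x)=0$ for all $x$, and $L>\mathrm{EMD}(P_Y,P_X)$. For every large $w$ there is a $(w,L)$-admissible attack whose output type converges in probability to $P_X$.*

*Proof.* Fix $L'$ strictly between the EMD and $L$. Consider the randomized attacks on blocks of length $m$ that never spend more than $mL'$. Their expected output types form a convex set $C_m$.

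Suppose that $\mathrm{EMD}(P_Y,Q)<L'$. Apply an optimal channel from $P_Y$ to $Q$ letter by letter, and leave the block unchanged whenever this overspends. By the law of large numbers, the distance from $Q$ to $C_m$ tends to zero. Letting $Q$ range over the vertices of a small simplex around $P_X$, we find $P_X\in C_m$ for some $m$. Repeat the corresponding attack independently on successive blocks. It is admissible once $(w+2m)L'\le wL$. ∎

The dominant first order acceptance region is asymptotically a divergence ball of fixed radius around $P_X$ [2, Theorem 1]. It therefore accepts this attack with probability tending to one.

## V. Speed of convergence

We now determine how much extra distortion a finite window forces on the attacker.

**Theorem 3.** *For a regular pair there are $c_1,c_2>0$ such that, for all large $w$,*
$$c_1w^{-2/3}\le\mathcal{SM}_w-\mathcal{SM}_{loc}\le c_2w^{-2/3}.$$

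*Proof.* The upper bound is (6) with $\varepsilon=w^{-2/3}$, since then $B_0=O(w^{1/3})$.

For the lower bound, we first show that the two sources, tilted by $t^*$, fluctuate by different amounts. We then detect this difference with a statistic that is monotone in the window sums.

*Step 1: the tilted sources.* Exchanging the sources does not change $\mathcal{SM}_w$, so we may assume $t:=t^*>0$. Let $(u,v)$ attain $K(t)=K^*$, and put $U=u(X)$ and $V=v(Y)+K^*$. The function
$$G(s)=\log Ee^{sU}-\log Ee^{sV}$$
vanishes at $t$. By (4), it satisfies $G(s)\le-c_0s(s-t)^2$ near $t$. Thus $G'(t)=0$ and $G''(t)<0$.

Let $\tilde E$ denote expectation after tilting the laws of $U$ and $V$ by $e^{tU}$ and $e^{tV}$ respectively. The tilted laws have the same mean, and their variances satisfy $\sigma_U^2<\sigma_V^2$. Subtract the common tilted mean from both $U$ and $V$. We still have $Ee^{tU}=Ee^{tV}$.

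For a real sequence $x$, let $W_k(x)=x_{k+1}+\dots+x_{k+w}$. Put $\alpha=\mathcal{SM}_w-K^*$. An admissible coupling yields i.i.d. sequences $U^n$ and $V^n$, on one probability space, with
$$W_k(U^n)\le W_k(V^n)+w\alpha\quad\text{for all }k.\tag{7}$$

*Step 2: local fluctuations.* Let $\ell\le w/2$ and $n=2\ell J+w-1$, so that the windows are indexed by $0\le k<2\ell J$. For $0\le j<J$ define
$$\xi_j=\ell^{-3/2}\sum_{k=2j\ell}^{2j\ell+\ell-1}(W_{k+\ell}-W_k)=\ell^{-3/2}\sum_{r=1}^{2\ell-1}\min\{r,2\ell-r\}\,(x_{2j\ell+w+r}-x_{2j\ell+r}).$$
Suppose the $x_i$ are i.i.d., bounded and centred, with variance $\sigma^2$. Then the law of $\xi_j$ depends on neither $j$ nor $w$. By Lindeberg's theorem it tends to $\mathcal N(0,4\sigma^2/3)$ as $\ell\to\infty$.

Let $\chi(s)=\min\{|s|,1\}$. Its Gaussian expectation is strictly increasing in $\sigma$. Hence there is $\theta>0$, depending only on the sources and on $d$, such that for all large $\ell$
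$$e_V-e_U\ge\theta,\qquad\text{where }e_U=\tilde E\chi(\xi_j(U^n)),\quad e_V=\tilde E\chi(\xi_j(V^n)).\tag{8}$$
We take $\ell=\lceil(\theta w/t)^{2/3}\rceil$. For large $w$, both (8) and $\ell\le w/2$ hold.

*Step 3: a monotone statistic.* Consider
$$F=\frac tw\sum_kW_k-\theta\sum_j\chi(\xi_j)$$
as a function of the variables $W_k$. Each $W_k$ enters exactly one $\xi_j$, with coefficient $\pm\ell^{-3/2}$, and $\theta\ell^{-3/2}\le t/w$. So $F$ is non-decreasing in every $W_k$. Adding the same constant to all the $W_k$ does not change the $\xi_j$. Therefore (7) gives
$$F(U^n)\le F(V^n)+2\ell Jt\alpha.$$
All but at most $2w$ indices belong to exactly $w$ windows. Thus $w^{-1}\sum_kW_k=\sum_ix_i+O(w)$, uniformly in $J$. We exponentiate, take expectations, and cancel $(Ee^{tU})^n=(Ee^{tV})^n$. This gives
$$\tilde Ee^{-\theta\sum_j\chi(\xi_j(U^n))}\le e^{2\ell Jt\alpha+O(w)}\;\tilde Ee^{-\theta\sum_j\chi(\xi_j(V^n))}.\tag{9}$$

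*Step 4: comparison.* By Jensen's inequality, the left side of (9) is at least $e^{-\theta Je_U}$.

The variable $\xi_j$ depends on the coordinates in $I_j=(2j\ell,2j\ell+2\ell)$ and in $I_j+w$. It therefore shares coordinates with at most four other $\xi_{j'}$. So the indices $j$ can be split into five classes, within each of which the $\xi_j$ are independent. Hölder's inequality across the classes and Hoeffding's bound within them give
$$\tilde Ee^{-\theta\sum_j\chi(\xi_j(V^n))}\le e^{-\theta Je_V+5J\theta^2/8}.$$
Insert both estimates in (9), take logarithms, divide by $J$ and let $J\to\infty$. By (8),
$$2\ell t\alpha\ge\theta(e_V-e_U)-\tfrac58\theta^2\ge\tfrac38\theta^2.$$
Since $\ell=O(w^{2/3})$, the lower bound follows. ∎

The theorem also shows that the burst allowance in Lemma 1 has the right order. Let $B(\varepsilon)$ be the infimum of the $B$ for which $(K^*+\varepsilon,B)$-limited couplings of every length exist. For a regular pair,
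$$B(\varepsilon)=\Theta(\varepsilon^{-1/2})\quad\text{as }\varepsilon\to0.$$
For the upper bound, apply Lemma 2 with $\varepsilon/2$ and $N=\lceil\varepsilon^{-2}\rceil$. The concatenated blocks are $(K^*+\varepsilon/2+B_N/N,\,2B_N)$-limited, and $B_N=O(\varepsilon^{-1/2})$. For the lower bound, use $c_1w^{-2/3}\le\varepsilon+B(\varepsilon)/w$ with $w=\lfloor(c_1/2\varepsilon)^{3/2}\rfloor$.

## VI. Extension to growing windows

The local margin comes from rare windows, so the defender needs a long sequence to benefit from it. Let now $w=w_n\le n$. We say that the margin is $S$ if both of the following hold:

- for $L<S$, both error probabilities can be made to vanish;
- for $L>S$, every sequence of tests has $P_{fp}+P_{fn}\ge1-o(1)$.

**Theorem 4.** *If $w_n\to\infty$ and $w_n/\log n\to0$, the margin is $\mathcal{SM}_{loc}$. If $w_n/\log n\to\infty$, the margin is $\mathrm{EMD}(P_Y,P_X)$.*

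*Proof.* Consider the first regime. For $L>K^*$, Theorems 1 and 2 apply. For $0\le L<K^*$, choose a finite $t\ne0$ with $K(t)>L$, and an optimal pair $(u,v)$ with values in $[-D,D]$. On a block of length $w$, put
$$\Phi(z^w)=e^{t\sum_iu(z_i)},\qquad\Psi(y^w)=e^{t(\sum_iv(y_i)+wL)}.$$
Suppose $t>0$. By (5), every admissible pair satisfies $\Phi(z^w)\le\Psi(y^w)$, whereas $E\Phi(X^w)>E\Psi(Y^w)$. For $t<0$ both inequalities are reversed.

Both functions lie between $e^{-2|t|Dw}$ and $e^{2|t|Dw}$, and their expectations differ by a factor of at least $e^{|t|(K(t)-L)}>1$. The defender averages $\Phi$ over $\lfloor n/w\rfloor$ disjoint blocks and compares the result with the midpoint of the two expectations. By Hoeffding's bound, both errors are at most $\exp(-c'\lfloor n/w\rfloor e^{-8|t|Dw})$ for some $c'>0$. This tends to zero.

Consider the second regime. For $L>\mathrm{EMD}$, use an optimal single-letter coupling independently at each position. It is admissible except with probability at most $n\exp(-2w(L-\mathrm{EMD})^2/D^2)$, which tends to zero. For $L<\mathrm{EMD}$, take $(u,v)$ optimal at $t=0$, and threshold the average of $u$ over the first $w\lfloor n/w\rfloor\ge n/2$ samples. By (5) and the law of large numbers, both errors vanish. ∎

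## VII. Local security margin computation

### A. Transportation with losses

For $t>0$, substitute $f=e^{tu}$ in (3) and take the best $v$. This gives
$$e^{-tK(t)}=\min_{f\ge0,\ Ef(X)=1}E\max_zf(z)e^{-td(Y,z)}.\tag{10}$$
The expectation on the right is the maximum of $\sum_{y,z}S(y,z)f(z)e^{-td(y,z)}$ over all $S\ge0$ with first marginal $P_Y$. By the minimax theorem, $e^{-tK(t)}$ is therefore the largest $\beta$ for which some $S\ge0$ satisfies
$$\sum_zS(y,z)=P_Y(y)\quad\forall y,\qquad\sum_yS(y,z)e^{-td(y,z)}\ge\beta P_X(z)\quad\forall z.$$
This linear program describes an earth mover who delivers only a fraction $e^{-td}$ of each load, and who must meet the largest possible share of every demand. Negative $t$ is handled by exchanging the sources.

### B. Binary sources

Let $P_X(1)=p>q=P_Y(1)$, and let $d$ be the Hamming distance. Then $\mathrm{EMD}=p-q$ and $\mathcal{SM}_1=1$.

**Property 3.** *We have*
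$$K(t)=\frac1t\log\frac{1-p+pe^t}{1-q+qe^t}.$$
*If $p+q=1$, then $\mathcal{SM}_{loc}=p-q$. Otherwise the pair is regular and $\mathcal{SM}_{loc}>p-q$.*

*Proof.* Let $G(t)$ be the logarithm above. Let $\sigma$ be the logistic function, $a=\log\frac p{1-p}$ and $b=\log\frac q{1-q}$. Then $G'(t)=\sigma(t+a)-\sigma(t+b)>0$. Up to constants, the 1-Lipschitz functions are $g(x)=\gamma x$ with $|\gamma|\le1$. So $K(t)=\max_\gamma G(\gamma t)/t=G(t)/t$.

The function $\sigma'$ is even and decreases on $[0,\infty)$. Hence $G''(t)$ has the sign of $t_0-t$, where $t_0=-(a+b)/2$. Put $H(t)=tG'(t)-G(t)=t^2K'(t)$. Then $H(0)=0$ and $H'(t)=tG''(t)$.

If $p+q=1$, then $t_0=0$ and $H$ is decreasing, so $K$ is largest at $0$.

If $p+q<1$, then $t_0>0$. In this case $H>0$ on $(-\infty,t_0]\setminus\{0\}$, and after $t_0$ it decreases to $-\log(p/q)<0$. So $K$ has a unique maximum at some $t^*>t_0$, with $K''(t^*)=G''(t^*)/t^*<0$. Since $K(\pm\infty)=0$, condition (4) follows.

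The case $p+q>1$ reduces to this one by exchanging both the symbols and the sources. ∎

For $p=0.1$ and $q=0.01$, the EMD is $0.09$, while $\mathcal{SM}_{loc}\approx0.37$. The gap can be as large as the whole range of the distortion. Taking $t=\log(1/q)$ gives
$$\mathcal{SM}_{loc}\ge\frac{\log(p/2q)}{\log(1/q)}.$$
For $q=p^k$ and $p\to0$, this bound tends to $1-1/k$, while the EMD tends to zero.

### C. Gaussian sources

The lower bound of Theorem 2 does not use the finiteness of the alphabets. For Gaussian sources and $d(y,z)=(y-z)^2$, the feasible pair $u(z)=z$, $v(y)=y+\frac14$ shows that any admissible coupling has
$$L\ge\mu_X-\mu_Y-\tfrac14+\tfrac t2(\sigma_X^2-\sigma_Y^2)\quad\text{for all }t.$$
The margin $(\mu_X-\mu_Y)^2+(\sigma_X-\sigma_Y)^2$ found in [2] thus becomes infinite, for every $w$, when the variances differ. When they agree, a translation shows that it is unchanged.

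## VIII. Conclusions

Enforcing a distortion budget on every window changes the security margin, however long the window is. The limit is the maximum of an exponential version of Kantorovich's dual problem, whose value at $t=0$ is the EMD. For regular pairs the limit is approached at the rate $w^{-2/3}$. We have not determined the constant in front of $w^{-2/3}$, nor the margin for windows proportional to $\log n$. Our attack also works on whole blocks of $w$ samples, and we do not know whether an attacker who must act without delay can reach the same limit.

## Appendix

### Proof of Lemma 1

We prove the first inequality. The second follows from Property 1, since regularity survives the exchange of the sources. One then keeps the smaller $c$ and the larger $B_0$.

Give the attacker a reserve that starts at $b_0=B$ and evolves as
$$b_i=\min\{B,\ b_{i-1}+\rho-d(y_i,z_i)\}.$$
Then $B-b_i$ is the largest sum of $d-\rho$ over a possibly empty interval ending at $i$. So a pair is $(\rho,B)$-limited exactly when the reserve never becomes negative.

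Put $\Delta(t)=\rho-K(t)$, so that $\varepsilon\le\Delta\le D$. By (10), for every $t>0$ and $f\ge0$,
$$E\max_zf(z)e^{t(\rho-d(Y,z))}\ge e^{t\Delta(t)}Ef(X).\tag{A1}$$
We will use (A1) with a value of $t$ that depends on the reserve: large when the reserve is nearly empty, and small when it is nearly full. The gain $e^{t\Delta(t)}$ pays for the variation of $t$.

*Step 1: a slowly decreasing sequence of slopes.* We choose $T\ge1$ and a $\frac12$-Lipschitz function $\delta$ on $(0,T]$ such that
$$T\Delta(+\infty)\ge\log\frac1{p_{min}},\qquad0<\delta(t)\le\frac{t\Delta(t)}{2D}.\tag{A2}$$
In general, take $T=1+\varepsilon^{-1}\log(1/p_{min})$ and $\delta(t)=\varepsilon t/(2D)$. For a regular pair, take instead
$$T=1+c_0^{-1}\log\frac1{p_{min}},\qquad\delta(t)=\kappa t\big(\varepsilon+\min\{1,(t-t^*)^2\}\big).$$
By (4), all the requirements hold for a small $\kappa>0$ that does not depend on $\varepsilon$.

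Let $t_0=t_1=T$, and $t_{j+1}=t_j-\delta(t_j)$ for $j\ge1$. These numbers are positive because $\delta(t)\le t/2$. The Lipschitz condition gives $\delta(t_{j+1})\ge\delta(t_j)/2$, and so
$$|t_{j\pm1}-t_j|\le2\delta(t_j)\le t_j\Delta(t_j)/D\qquad(j\ge1).\tag{A3}$$

We claim that, for suitable $j_0\ge1$ and $\kappa'>0$,
$$t_j\le Te^{-\kappa'(j-j_0)}\quad\text{for all }j.\tag{A4}$$
With the general choice, this holds with $j_0=1$ and $\kappa'=\varepsilon/(2D)$.

For a regular pair, note that $\delta\le\frac32\delta(t_j)$ on $[t_{j+1},t_j]$. Each step therefore contributes at least $\frac23$ to $\int dt/\delta(t)$. The integral over the part of $(0,T]$ above $|t^*|/2$ is at most
$$\frac2{\kappa|t^*|}\Big(T+\frac\pi{\sqrt\varepsilon}\Big).$$
Hence $t_{j_0}\le|t^*|/2$ for some $j_0=O(\varepsilon^{-1/2})$. From then on $\delta(t_j)\ge\kappa't_j$, where $\kappa'=\kappa\min\{1,(t^*)^2/4\}$ does not depend on $\varepsilon$. This proves (A4).

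*Step 2: a weight for the reserve.* Let $\tau(b)=t_{\lfloor b/D\rfloor}$ and $\varphi(b)=\int_0^b\tau$. Put
$$c=\kappa'/D,\qquad B_0=D(j_0+1)+c^{-1}\log(DT).$$
For a regular pair these constants have the stated dependence on $\varepsilon$. Fix $B\ge B_0$, so that $B\ge2D$, and let $\gamma=D\tau(B)$. By (A4), $\gamma\le e^{-c(B-B_0)}$. Define
$$h(b)=e^{\varphi(\min\{b,B\})-\varphi(B)}\quad(b\ge0),\qquad h(b)=0\quad(b<0).$$
We claim that, for all $b\in[0,B]$ and $f\ge0$,
$$E\max_zf(z)\,h(b+\rho-d(Y,z))\ge e^{-\gamma}h(b)\,Ef(X).\tag{A5}$$
Note that every increment $s=\rho-d(y,z)$ lies in $[-D,D]$.

Suppose first that $b\ge D$, and put $t=\tau(b)$. Then $b+s\ge0$, and (A3) gives
$$\varphi(b+s)\ge\varphi(b)+ts-t\Delta(t).$$
Truncating $b+s$ at $B$ lowers $\varphi$ by at most $\gamma$. So $h(b+s)\ge e^{-\gamma}h(b)e^{ts-t\Delta(t)}$, and (A5) follows from (A1).

Suppose now that $b<D$. Let $z$ maximize $f$. By Property 1, some letter $y$ has $d(y,z)\le K(+\infty)$. For this pair, $s\ge\Delta(+\infty)$ and $b+s<2D\le B$. Since $\tau=T$ on $[0,2D)$, (A2) gives $h(b+s)\ge h(b)/p_{min}$. The event $Y=y$ alone therefore contributes at least $h(b)\max f$ to the left side of (A5).

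*Step 3: induction on the length.* For $A\subseteq\mathcal X^k$ and $b\in[0,B]$, let $V_k(A,b)$ be the probability that $Y^k$ has a partner in $A$ for which the reserve, started at $b$, never becomes negative. Set $V_k(A,b)=0$ for $b<0$. We show that
$$V_k(A,b)\ge e^{-k\gamma}h(b)P_X(A).\tag{A6}$$
For $k=0$ this holds because $h\le1$. For $A\subseteq\mathcal X^{k+1}$, let $A_z$ be the set of continuations in $A$ of the first letter $z$, and put $f(z)=P_X(A_z)$. Conditioning on the first letter of $Y^{k+1}$ gives
$$V_{k+1}(A,b)\ge E\max_zV_k\big(A_z,\min\{B,b+\rho-d(Y,z)\}\big)\ge e^{-k\gamma}E\max_zf(z)\,h(b+\rho-d(Y,z)).$$
Since $Ef(X)=P_X(A)$, (A5) completes the induction.

Finally, take $k=N$ and $b=B$ in (A6). As $h(B)=1$ and $e^{-N\gamma}\ge1-Ne^{-c(B-B_0)}$, the lemma follows. ∎
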